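# A Short Proof for Deterministic Opinion Estimation in the Friedkin–Johnsen Model on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Friedkin–Johnsen model describes how innate opinions and social ties determine the opinions that people express. Neumann, Dong and Peng (WebConf'24) proved that in a $d$-regular graph, a deterministic algorithm with access to adjacency lists and innate opinions finds a node's equilibrium opinion up to error $\epsilon$ in time $(d/\epsilon)^{O(d\log(1/\epsilon))}$. Their proof goes through personalized PageRank. We give a two-paragraph proof for the same algorithm, with one misprint in its pseudocode corrected, that uses only the equilibrium equation. It applies to all graphs whose weighted and unweighted degrees are at most $d$. One more inequality improves the running time bound to $(1/\epsilon)^{O(d\log d)}$ for $d\ge2$ and $\epsilon\le1/2$. We also show that a plain sample mean achieves their bound for estimating the weighted sum of a node's neighbors' expressed opinions, when these opinions are at least a positive constant.

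## 1 Introduction

In a social network, each person is influenced by their contacts, who are in turn influenced by theirs. One person's opinion may therefore depend on the whole network. It is natural to ask how much of the network must be read to estimate it.

The *Friedkin–Johnsen (FJ) model* [4] makes this question precise. Every node $v$ of a weighted undirected graph $G=(V,E,w)$ holds an *innate opinion* $s_v\in[0,1]$. The equilibrium *expressed opinions* form the unique solution $z^*$ of

$$
z_v^*=\frac{s_v+\sum_{(v,x)\in E}w_{vx}\,z_x^*}{1+w_v}\qquad(v\in V),\tag{1}
$$

where $w_v=\sum_{(v,x)\in E}w_{vx}$.

The main theorem of Neumann, Dong and Peng [8, Theorem 3] concerns their deterministic Algorithm 2. It states that on $d$-regular graphs, this algorithm estimates $z_u^*$ up to $\pm\epsilon$ in time $(d/\epsilon)^{O(d\log(1/\epsilon))}$, however large the graph is. Their proof expands the solution of (1) as a matrix series and identifies it with a non-lazy PageRank vector. It then tracks PageRank vectors of residuals through the algorithm, bounds their norms, and quotes a performance guarantee of Andersen, Chung and Lang [1].

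**Our contributions.** We prove this theorem directly from (1). The point is that *every step of the algorithm substitutes (1) into an exact expression for $z_u^*$*. Correctness is then immediate, and the running time follows by counting how much weight each substitution removes from the unknowns. The proof uses no PageRank vectors, matrix inverses, infinite series or quoted lemmas.

Call $G$ *$d$-bounded* if every node has at most $d$ neighbors and weighted degree at most $d$. Unweighted $d$-regular graphs are a special case. Our results are as follows.

- On $d$-bounded graphs, the algorithm of [8], with a misprint corrected (see Section 2.1), has the error and running time claimed in [8] (Theorem 1).
- On the same graphs, for $d\ge2$ and $\epsilon\le1/2$, it runs in time $(1/\epsilon)^{O(d\log d)}$ (Theorem 2). For fixed $d$ this is polynomial in $1/\epsilon$, whereas the bound in [8] is quasi-polynomial.
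- The other main technical result of [8] estimates $\sum_{(u,v)\in E}w_{uv}z_v^*$ when the neighbors' expressed opinions are at least a positive constant. Its bound follows from Hoeffding's inequality, without counting collisions (Proposition 3).

We do not revisit the remaining estimators of [8].

### 1.1 Related Work

The closest work besides [8] is that of Ozdaglar, Shah and Yu [9], who estimate one coordinate of the solution of a sparse linear system. The invariant in our proof is theirs. Counting pushes by the mass they remove is due to Andersen, Chung and Lang [1], and counting rounds and nonzero entries follows [8]. Our simplification consists in showing that these elementary facts suffice, so that the reduction to PageRank can be deleted.

If one asks only for *some* deterministic local algorithm, it suffices to iterate (1) for $O(d\log(1/\epsilon))$ steps around $u$. This is folklore, and it is essentially the synchronous method of [9]. That argument is already a few lines long and we do not claim to shorten it. However, it does not cover the nested, threshold-driven algorithm that the theorem of [8] is about. Our proof covers both, since the folklore method is obtained by deleting one line of the algorithm. We know of no earlier proof of the theorem as stated other than that in [8].

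Bounds polynomial in $1/\epsilon$ are known for other update orders. See [9], and the analysis of Gauss–Southwell updates by Nassar, Kloster and Gleich [7]. The potential behind Theorem 2 is in the spirit of Kraft's inequality.

Later work gives randomized estimators for the FJ model, based on random walks [3] and on random forests [10]. Kwok, Wei and Yang [6] study random walks and local push for general diagonally dominant systems.

### 1.2 Notation

Graphs have positive edge weights, no loops and no isolated nodes. We write $n=|V|$, and $d_v$ for the number of neighbors of $v$. The indicator vector of node $i$ is $\mathbb{1}_i$. For a vector $r\ge0$, we call $\|r\|_1$ its *mass* and let $\|r\|_0$ be its number of nonzero entries.

We have $z^*\in[0,1]^V$, because (1) gives $z_v^*\le s_v$ where $z^*$ is largest and $z_v^*\ge s_v$ where it is smallest.

An *operation* is an arithmetic step, a comparison, a query for an opinion, a degree or an adjacency-list entry, or an access to a stored entry. Sparse vectors and sets of nodes are kept in balanced search trees, so $N$ operations take time $O(N\log N)$. As usual, $d/\epsilon$ and $1/\epsilon$ are read as at least $2$ in asymptotic bounds.

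## 2 Access to Oracle for Innate Opinions

In this section the algorithm may query innate opinions, and its task is to estimate $z_u^*$ for a given node $u$.

### 2.1 Estimating Expressed Opinions $z_u^*$

We restate Algorithm 2 of [8] together with its two subroutines. Each call to Local works on its own pair of vectors.

> **Estimate$(u)$**
> 1. Set $(p,r)\gets(0,\mathbb{1}_u)$.
> 2. While $\|r\|_1>\epsilon$, perform the following *round*:
>    - for each $i$ with $r(i)\ne0$, let $(p^{(i)},r^{(i)})\gets$ Local$(i)$;
>    - set $p\gets p+\sum_i r(i)\,p^{(i)}$ and $r\gets\sum_i r(i)\,r^{(i)}$.
> 3. Return $z_u'=p^\top s$.
>
> **Local$(i)$**
> 1. Set $(p,r)\gets(0,\mathbb{1}_i)$ and apply Push$(i)$.
> 2. While some node $v$ has $r(v)\ge\epsilon d_v$, apply Push$(v)$.
> 3. Return $(p,r)$.
>
> **Push$(v)$**
> 1. Set $a\gets r(v)/(1+w_v)$, and then $r(v)\gets0$.
> 2. Add $a$ to $p(v)$, and add $w_{vx}a$ to $r(x)$ for each neighbor $x$ of $v$.

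On an unweighted $d$-regular graph, Push$(v)$ adds $\alpha r(v)$ to $p(v)$ and $(1-\alpha)r(v)/d$ to each neighbor's residual, where $\alpha=1/(d+1)$. This agrees with [8], except that the pseudocode there also leaves $(1-\alpha)r(v)$ at $v$. That is a misprint: the mass would never decrease and the algorithm would never stop. The analysis in [8] takes a push to remove mass $\alpha r(v)$, as ours does.

**Theorem 1.** *Let $d\in\mathbb N$ and $\epsilon\in(0,1)$, and let $G$ be $d$-bounded, for instance unweighted and $d$-regular. Then Estimate$(u)$ returns $z_u'$ with $0\le z_u^*-z_u'\le\epsilon$ in time $(d/\epsilon)^{O(d\log(1/\epsilon))}$.*

For weighted graphs, neither of the two degree bounds can be dropped; see Appendix A.

#### 2.1.1 Proof of Theorem 1

*Error.* Call $p^\top s+r^\top z^*$ the *value* of a pair $(p,r)$. Push$(v)$ replaces the term $r(v)z_v^*$ by $r(v)$ times the right-hand side of (1), so it preserves the value. Hence Local$(i)$ returns a pair of value $z_i^*$. A round replaces each term $r(i)z_i^*$ by $r(i)$ times the value of that pair, so it also preserves the value. The pair in Estimate$(u)$ thus always has value $z_u^*$. Since $r\ge0$ and $z^*\in[0,1]^V$, on termination

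$$
0\le z_u^*-p^\top s=r^\top z^*\le\|r\|_1\le\epsilon .
$$

*Time.* Push$(v)$ lowers the mass of $r$ by $r(v)/(1+w_v)\ge r(v)/(d+1)$. A call to Local starts with mass $1$ and only pushes entries of size at least $\epsilon$, so it makes at most $(d+1)/\epsilon$ pushes. Each push touches at most $d$ neighbors, and the first removes mass at least $1/(d+1)$. With $B=d(d+1)/\epsilon$, the call therefore costs $O(B)$ operations, and

$$
\|r^{(i)}\|_1\le\frac d{d+1},\qquad\|r^{(i)}\|_0\le B.\tag{2}
$$

After $j$ rounds we thus have $\|r\|_1\le(\frac d{d+1})^j$ and $\|r\|_0\le B^j$. By the first bound, there are at most $k=\lceil(d+1)\ln(1/\epsilon)\rceil$ rounds. By the second, round $j$ costs $O(B^j)$ operations. As $B\ge2$, the total, including the final inner product, is $O(B^k)=(d/\epsilon)^{O(d\log(1/\epsilon))}$. ∎

### 2.2 A Polynomial Dependency on $1/\epsilon$

The first bound in (2) credits a call only for its first push. Crediting the other pushes as well gives a stronger result, which is not needed for Theorem 1.

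**Theorem 2.** *Let $d\ge2$ be an integer and $\epsilon\in(0,1/2]$, and let $G$ be $d$-bounded. Then Estimate$(u)$ performs $O\big(d^2\epsilon^{-1-4(d+1)\ln(d+1)}\big)$ operations. In particular, it runs in time $(1/\epsilon)^{O(d\log d)}$.*

*Proof.* Define $q\in(0,1)$ by $(d+1)^q=d$. We claim that a push never increases $\sum_x r(x)^q$. Indeed, pushing an entry $t=r(v)$ removes $t^q$ from this sum. By subadditivity and concavity of $y\mapsto y^q$, it adds at most

$$
\sum_{(v,x)\in E}\Big(\frac{t\,w_{vx}}{1+w_v}\Big)^q
\le d^{1-q}\Big(\frac{t\,w_v}{1+w_v}\Big)^q
\le d^{1-q}\Big(\frac{t\,d}{d+1}\Big)^q=t^q .
$$

Hence $\sum_x r^{(i)}(x)^q\le1$. All entries of $r^{(i)}$ are below $\epsilon d$, so $\|r^{(i)}\|_1\le(\epsilon d)^{1-q}$. By (2), also $\|r^{(i)}\|_1\le\frac d{d+1}=(d+1)^{-(1-q)}$. Setting $\tau=\min\{\epsilon d,\frac1{d+1}\}$, we get

$$
\|r^{(i)}\|_1\le\tau^{1-q}\qquad\text{and}\qquad B\le\frac{(d+1)^3}{\epsilon d}\le\tau^{-4}.
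$$

Let round $j+1$ be the last one. Since it is executed, $\epsilon<\tau^{j(1-q)}$, and so $B^j\le\tau^{-4j}<\epsilon^{-4/(1-q)}$. The total number of operations is therefore $O(B^{j+1})=O(B\epsilon^{-4/(1-q)})$. Finally,

$$
\frac1{1-q}=\frac{\ln(d+1)}{\ln(1+1/d)}\le(d+1)\ln(d+1).\qquad∎
$$

## 3 Access to Oracle for Expressed Opinions

Now suppose that, in constant time, we can query an expressed opinion, query $d_u$ and $w_u$, or sample a neighbor $v$ of $u$ with probability $w_{uv}/w_u$. By (1), we have $s_u=(1+w_u)z_u^*-S_u$, where $S_u=\sum_{(u,v)\in E}w_{uv}z_v^*$. So recovering $s_u$ amounts to estimating $S_u$.

Proposition 9 of [8] does this by extending the collision estimator of Beretta and Tětek [2]. Its hypothesis is printed as a lower bound on $z_u^*$, but its proof applies that bound to the neighbors of $u$. We state it in the latter form.

**Proposition 3.** *Let $\epsilon,\delta\in(0,1)$, and suppose that $z_v^*\ge c$ for all neighbors $v$ of $u$, where $c>0$ is a constant. With probability at least $1-\delta$, one can estimate $S_u$ within a factor $1\pm\epsilon$ in time $O(\min\{d_u,\epsilon^{-2}\log(2/\delta)\})$. This is $O(\min\{d_u,d_u^{1/2}\epsilon^{-1}\log(2/\delta)\})$, the bound of [8].*

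*Proof.* Let $k=\lceil\ln(2/\delta)/(2c^2\epsilon^2)\rceil$. If $d_u\le k$, compute $S_u$ exactly. Otherwise, sample $k$ neighbors independently, let $X$ be the average of their expressed opinions, and return $w_uX$.

Hoeffding's inequality [5] says that an average of $k$ independent $[0,1]$-valued variables deviates from its mean by more than $t$ with probability at most $2e^{-2kt^2}$. Here the mean is $\mu=S_u/w_u\ge c$. So with probability at least $1-\delta$ we have $|X-\mu|\le c\epsilon\le\epsilon\mu$. The time is $O(\min\{d_u,k\})$, and the second bound follows from $\min\{d_u,k\}\le\sqrt{d_uk}$. ∎

## 4 Conclusion

We analyzed the deterministic algorithm of [8] as repeated substitution of the FJ equilibrium equation. This gives a short proof of its guarantee on all $d$-bounded graphs, and a running time that is polynomial in $1/\epsilon$ for each fixed $d$.

## A Both Degree Bounds Are Needed

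The text of [8] mentions weighted regular graphs, although its push routine is written for unit weights. Theorem 1 covers weighted graphs when both degrees are at most $d$. The following examples show that regularity in only one of the two senses does not allow any deterministic running time independent of $n$. Write $\bar s=\frac1n\sum_v s_v$.

- Take the complete graph with all weights $d/(n-1)$, so that $w_v=d$. Then (1) is solved by $z_v^*=(s_v+\gamma\bar s)/(1+\gamma)$, where $\gamma=dn/(n-1)>1$.
- Take the cycle with all weights $t$, so that $d_v=2$. Then $z^*=(I+tL)^{-1}s$, where $L$ is the Laplacian of the unweighted cycle. Every entry of $(I+tL)^{-1}$ tends to $1/n$ as $t\to\infty$. Choose $t$ so that all entries are at least $1/(2n)$.

In both cases $z_u^*\ge\bar s/2$ for all $s\in[0,1]^V$. Suppose a deterministic algorithm reads fewer than $n/2$ opinions on the input $s=0$, for which $z_u^*=0$. It gives the same answer when all unread opinions are changed to $1$, and then $z_u^*>1/4$. Its error therefore exceeds $1/8$ on one of the two inputs.
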